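# The Limit Sets of Cooperative Tridiagonal Systems without Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss and Margaliot (2018) extended the convergence theorems of Smillie and Smith to cooperative tridiagonal systems that satisfy an observability-type condition. We determine what is left when this condition is removed. We consider time-invariant or time-periodic systems with $n\ge3$ state variables, continuously differentiable in the state, on a compact convex invariant set.

The omega limit sets of their Poincaré maps are, up to bi-Lipschitz homeomorphism, exactly the nonempty compact connected subsets of $\mathbb R^{\lfloor (n-1)/2\rfloor}$. Each of these is realized by a $C^\infty$ time-invariant system for an open set of initial conditions. For every prescribed set of everywhere positive off-diagonal Jacobian entries, we also find the largest possible topological dimension of a limit set. In particular, we identify all the sets of entries whose positivity forces entrainment.

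## I. Introduction

Let $\mathbb M$ be the set of $n\times n$ tridiagonal matrices whose off-diagonal entries are nonnegative. The system
$$\dot x=f(t,x) \tag{1}$$
is *cooperative and tridiagonal* if its Jacobian $J:=\partial f/\partial x$ takes values in $\mathbb M$. Such a system describes a chain in which each variable can only be promoted by its two neighbors.

Smillie [11] proved that if $f$ is time-invariant and all the super- and sub-diagonal entries of $J$ are positive, then bounded solutions converge to equilibria. Smith [12] treated $T$-periodic vector fields and proved *entrainment*: bounded solutions converge to $T$-periodic solutions. Margaliot and Sontag [7] traced both results to the work of Schwarz [9] on totally positive differential systems.

Weiss and Margaliot [16] allowed the off-diagonal entries to vanish. They assumed instead that, for every nontrivial solution $z$ of the associated linear system, $z_1$ or $z_n$ has only isolated zeros. Their argument shows that the end coordinates entrain, and then uses this observability-type condition to recover the other coordinates. As an explicit sufficient condition they give positivity of the $n-1$ super-diagonal entries.

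Some condition of this kind is needed. To see why, take $n=3$ and
$$\dot x_1=f_1(x_1),\qquad \dot x_2=x_1+x_3,\qquad \dot x_3=f_3(x_3).$$
If $x_1$ decreases to zero and $x_3$ increases to zero, both slowly, then the integral of their sum may oscillate forever. Sontag and Wang [13] built a $C^1$ example of this form to disprove the limit set dichotomy for cooperative systems. Its limit sets include segments of equilibria. Since two oscillating variables can share a decaying neighbor, one may expect $2m+1$ variables to support $m$ independent oscillations.

The question is whether a more intricate coupling can produce larger or more complicated limit sets. The general theory leaves much room. Hirsch [4] showed that a compact limit set of a time-invariant cooperative system embeds in $\mathbb R^{n-1}$. The embedding theorems of Tereščák [15] and of Cheng, Zhang and Zhou [1] for systems with nested invariant cones give much smaller dimensions. However, they rely on strong monotonicity with respect to the cones, and this fails when couplings vanish.

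Here we show that the count above is exact. Every limit set is mapped injectively, with a Lipschitz inverse, into $\mathbb R^{\lfloor (n-1)/2\rfloor}$ by one of two fixed linear maps. Conversely, every continuum (nonempty compact connected set) in this space occurs. We then measure the effect of partial observability: for each set of entries of $J$ that are required to be positive, we compute the maximal dimension of a limit set. One consequence is that exactly one entry can be dropped from the explicit condition in [16].

Section II develops two tools for counting sign variations. Section III states and proves the main results, and Section IV concludes.

## II. Preliminaries

Throughout, $n\ge3$, $|\cdot|$ is the Euclidean norm, and $r^+:=\max\{r,0\}$. For $z\in\mathbb R^n$ we put $z_0=z_{n+1}:=0$. Let $s^-(z)$ be the number of sign changes in $z$ after its zero entries are deleted, and let $S:=\operatorname{diag}(1,-1,1,\dots)$. Then
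$$s^-(z)+s^-(Sz)\le n-1. \tag{2}$$
Indeed, equality holds if $z$ has no zero entries, and replacing zeros by ones decreases neither term.

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. We use two classical facts.

- If $A(t)\in\mathbb M$ is continuous, then the transition matrix of $\dot z=A(t)z$ from time $t_0$ to any time $t\ge t_0$ is nonsingular and TN [9].
- A nonsingular TN matrix is a product of diagonal matrices with positive diagonal and of *elementary bidiagonal* matrices. The latter replace one entry $z_i$ by $z_i+pz_j$, where $|i-j|=1$ and $p\ge0$. This is the Loewner–Whitney theorem [2, Ch. 2].

### A. A refined sign variation diminishing property

Zero entries may persist in a cooperative system, so we need to keep track of more than $s^-$.

**Definition 1.** A *slide* changes one entry of a vector in $\{-1,0,1\}^n$ whose two neighbors are nonzero and of opposite signs. For $y,z\in\mathbb R^n$, write $y\sim z$ if finitely many slides turn $\operatorname{sgn}y$ into $\operatorname{sgn}z$.

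Slides are reversible, so $\sim$ is an equivalence relation with finitely many classes.

**Example 1.** We have $(1,1,-1)\sim(1,0,-1)\sim(1,-1,-1)$, whereas $(1,0,0,-1)$ admits no slide.

Inspecting a single slide shows that the following are constant on each class:

- the signs of $z_1$ and $z_n$;
- the set of indices $e$ with $z_e=z_{e+1}=0$;
- the number $s^-(z)$ and the sign of the first nonzero entry;
- the quantity $H(z):=\sum_{i=1}^{n-1}\operatorname{sgn}(z_i)\operatorname{sgn}(z_{i+1})$.

Also, $y\sim z$ implies $Sy\sim Sz$. Note that $-H$ is the usual energy of a chain of spins.

**Lemma 1.** *If $\Phi$ is nonsingular and TN then $H(\Phi z)\ge H(z)$, with equality only if $\Phi z\sim z$.*

*Proof.* It suffices to treat an elementary bidiagonal factor. Suppose that replacing $z_i$ by $z_i+pz_j$ alters its sign. Then $\epsilon:=\operatorname{sgn}z_j\ne0$, and $\operatorname{sgn}z_i$ changes by $\mu\epsilon$ with $\mu\in\{1,2\}$. If $j'$ is the other neighbor of $i$, then $H$ changes by $\mu(1+\epsilon\operatorname{sgn}z_{j'})\ge0$. This is zero only for a slide. ∎

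Since $H$ takes finitely many values, a solution of $\dot z=A(t)z$, with $A(t)\in\mathbb M$ continuous, eventually stays in one class. A periodic solution stays in one class at all times.

### B. Paths of constant sign

The second tool is a discrete form of the nodal domain argument for scalar parabolic equations (see, e.g., Matano [8]). Let
$$N_j(z):=|z_j|+z_{j-1}^++z_{j+1}^+ .$$
A Lipschitz function $z:[t_0,t_1]\to\mathbb R^n$ is *admissible* if there is a constant $L$ such that, almost everywhere,
$$\dot z_j\le LN_j(z)\quad\text{and}\quad -\dot z_j\le LN_j(-z),\qquad j=1,\dots,n .$$

A *path* is a curve in $[1,n]\times[t_0,t_1]$ made of finitely many segments of the form $\{j\}\times[s,t]$ or $[j,j+1]\times\{t\}$, with $j$ an integer. The *values* of $z$ on a path are the numbers $z_j(t)$ at those of its points $(j,t)$ for which $j$ is an integer. The path is *positive* [*negative*] if all these values are positive [negative]. A positive path and a negative path cannot meet.

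**Lemma 2.** *Let $z$ be admissible.*

*(a) If $z_i(t_1)>0$ [$<0$], then a positive [negative] path joins $(i,t_1)$ to the side $t=t_0$.*

*(b) We have $s^-(z(t_1))\le s^-(z(t_0))$.*

*(c) Suppose that $z_i(t_0)<0$, and that positive paths join $(i,t_1)$ to $(j,t_0)$ and to $(j',t_0)$, where $j<i<j'$. Then $s^-(z(t_1))\le s^-(z(t_0))-2$.*

*Proof.* (a) Say $z_i(t_1)>0$. Put $y_j(t):=z_j(t)$ if a positive path joins $(j,t)$ to $(i,t_1)$, and $y_j(t):=0$ otherwise. Then $y_j$ equals $z_j$ on some components of $\{t:z_j(t)>0\}$ and vanishes elsewhere, so it is Lipschitz. Where $y_j>0$ we have $z_{j\pm1}^+=y_{j\pm1}$. Hence $\frac{d}{dt}\sum_jy_j\le3L\sum_jy_j$ almost everywhere. Since $y(t_1)\neq0$, Gronwall's inequality gives $y(t_0)\ne0$.

(b) If $z(t_1)\neq0$, choose $s^-(z(t_1))+1$ of its entries with alternating signs, and join each to the side $t=t_0$ using (a). Consecutive paths have opposite signs, so they are disjoint. By the Jordan curve theorem, they end in the same order in which they start.

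(c) Choose the alternating entries so as to include entry $i$. The preceding path, if any, ends to the left of $j$. The following path, if any, ends to the right of $j'$. So at time $t_0$ the three entries $j,i,j'$ can be used in place of one. ∎

## III. Main results

**Assumption 1.** The vector field $f$ is $T$-periodic in $t$. The solutions of (1) that start in a compact convex set $\Omega\subset\mathbb R^n$ remain in $\Omega$. The functions $f$ and $J$ are continuous for all $t$ and all $x$ in a neighborhood of $\Omega$, and $J(t,x)\in\mathbb M$ for all $t$ and all $x\in\Omega$.

Let $x(t,a)$ be the solution with $x(0,a)=a\in\Omega$, and let $P(a):=x(T,a)$ be the Poincaré map. Write $a^k:=P^k(a)$, and let $\omega_T(a)$ be the set of limit points of this sequence. If $f$ is time-invariant then $T>0$ is arbitrary, and we will see that $\omega_T(a)$ is the usual omega limit set.

Put
$$m:=\lfloor (n-1)/2\rfloor,$$
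and let $V$ be the $m\times n$ matrix with entries $V_{ri}:=i^{\,r-1}$. Our first result classifies the limit sets when no observability is assumed.

**Theorem 1.**

*(i) Suppose that Assumption 1 holds, and let $a\in\Omega$. Then $\omega_T(a)$ is a continuum of fixed points of $P$. Moreover, one of the matrices $W\in\{V,VS\}$ satisfies*
$$|W(v-w)|\ge c_n|v-w|\quad\text{for all }v,w\in\omega_T(a),$$
*where $c_n>0$ depends only on $n$.*

*(ii) Let $K\subset\mathbb R^m$ be a continuum. There is a time-invariant $C^\infty$ system that satisfies Assumption 1 on a box, such that $\omega_T(a)$ is the image of $K$ under an injective affine map for every $a$ in a nonempty open set.*

**Remark 1.** Thus a metric space is homeomorphic [bi-Lipschitz homeomorphic] to a limit set of such a system if and only if it is a continuum that has an embedding [a bi-Lipschitz embedding] in $\mathbb R^m$. For $n=3,4$ a limit set is a point or an arc, and a circle occurs exactly when $n\ge5$. The largest Hausdorff dimension of a limit set is $m$.

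We now allow partial observability. Let $\mathcal U,\mathcal L\subseteq\{1,\dots,n-1\}$. The system has *pattern* $(\mathcal U,\mathcal L)$ if, for all $t$ and all $x\in\Omega$,
$$J_{i,i+1}>0\ \text{ for } i\in\mathcal U,\qquad J_{i+1,i}>0\ \text{ for } i\in\mathcal L .$$
The remaining super- and sub-diagonal entries are only required to be nonnegative.

Call an interval of integers $[p,q]\subseteq[1,n-1]$ *hidden* if $p<q$, $p\notin\mathcal U$ and $q\notin\mathcal L$. In this case $x_{p+1},\dots,x_q$ need not affect any other variable. Let $d(\mathcal U,\mathcal L)$ be the maximal number of pairwise disjoint hidden intervals. Note that $d(\emptyset,\emptyset)=m$.

**Theorem 2.** *Fix a pattern and let $d:=d(\mathcal U,\mathcal L)$.*

*(i) Suppose that Assumption 1 holds and that the system has this pattern. If $d=0$, then every $\omega_T(a)$ is a singleton. If $d\ge1$, then every $\omega_T(a)$ embeds in a product of $d$ planar continua with empty interior. In particular, it has topological dimension at most $d$ and embeds in $\mathbb R^{2d}$.*

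*(ii) If $d\ge1$, then the conclusion of Theorem 1(ii) holds for every continuum $K\subset\mathbb R^d$, with a system that has this pattern.*

The maximal topological dimension is therefore exactly $d$. In view of Theorem 1, one might expect that a limit set always embeds in $\mathbb R^d$. The next result shows that the number $2d$ cannot be lowered in general.

**Theorem 3.** *For every $d\ge1$ there is a pattern with $n=4d+1$ and $d(\mathcal U,\mathcal L)=d$, and a time-invariant $C^\infty$ system with this pattern that satisfies Assumption 1 on a box, such that one of its limit sets does not embed in $\mathbb R^{2d-1}$.*

### A. The structure of a limit set

In this subsection Assumption 1 holds, $a\in\Omega$ is fixed, $x(t):=x(t,a)$, and $\omega:=\omega_T(a)$. As in [16], the difference of two solutions satisfies $\dot z=A(t)z$, where $A(t)\in\mathbb M$ is the average of $J$ over the segment joining them. So Lemma 1 applies to all such differences.

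We first show that $\omega$ consists of fixed points. Counting intersections with auxiliary stationary solutions is a classical device for scalar parabolic equations, and a related construction underlies the Lyapunov function of Fiedler and Gedeon [3]. Here the auxiliary function is periodic and solves only the interior equations.

**Lemma 3.** *The set $\omega$ is a continuum of fixed points of $P$. All its points have the same first coordinate and the same last coordinate.*

*Proof. Step 1: the end coordinates.* Let $j\in\{1,n\}$. By Lemma 1, the sign of $x_j(t)-x_j(t+T)$ is constant for large $t$. Hence the uniformly Lipschitz functions $x_j(\cdot+kT)$ converge monotonically, and uniformly on $[0,T]$, to a $T$-periodic function $\bar x_j$. Moreover,
$$\operatorname{sgn}\bigl(x_j(t)-\bar x_j(t)-\lambda\bigr)\ \text{ is eventually constant for every }\lambda\in\mathbb R. \tag{3}$$
For $\lambda=0$ this follows from monotonicity, and for $\lambda\ne0$ from convergence.

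Pick $b\in\omega$ and let $y(t):=x(t,b)$. Then $y_1=\bar x_1$ and $y_n=\bar x_n$, which proves the last assertion of the lemma. Seeking a contradiction, suppose that $y_i(T)\ne y_i(0)$ for some $1<i<n$. After the change of variables $x\mapsto-x$, if necessary, there is a number $c$ with
$$y_i(0)<c<y_i(T).$$

*Step 2: extending the interior equations.* Let $L\ge2$ bound the absolute values of the entries of $J$ on $\mathbb R\times\Omega$. Since $\Omega$ is convex,
$$f_j(t,\xi)-f_j(t,\xi')\le LN_j(\xi-\xi') \tag{4}$$
for $\xi,\xi'\in\Omega$. The function $N_j$ is subadditive, so McShane's formula
$$\bar f_j(t,\xi):=\min_{\xi'\in\Omega}\{f_j(t,\xi')+LN_j(\xi-\xi')\}$$
gives a continuous $T$-periodic extension of $f_j$ that satisfies (4) on all of $\mathbb R^n$.

Let $\Pi$ be the nearest point projection onto a cube $[-R_0,R_0]^n\supseteq\Omega$. For $1<j<n$, put $D_j\xi:=\xi_{j-1}-2\xi_j+\xi_{j+1}$ and
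$$F_j(t,\xi):=\bar f_j(t,\Pi\xi)+D_j(\xi-\Pi\xi).$$
The $l$th entries of $\Pi\xi$ and of $\xi-\Pi\xi$ are nondecreasing functions of $\xi_l$. So $N_j(\xi-\xi')$ is the sum of the values of $N_j$ on the increments of these two vectors. Since $D_j\xi\le2N_j(\xi)$, it follows that $F_j$ satisfies (4) on $\mathbb R^n$. Also, $F_j=f_j$ on $\Omega$, and $G_j(t,\xi):=F_j(t,\xi)-D_j\xi$ is bounded and uniformly continuous.

*Step 3: a periodic comparison function.* For a continuous $z:[0,T]\to\mathbb R^n$, let $\alpha(z)$ be the supremum, over all paths from $(i,T)$ to a point $(j,0)$ with $j<i$, of the least value of $z$ on the path. Define $\beta(z)$ in the same way with $j>i$. Both functionals are continuous in the supremum norm.

We claim that there is a $T$-periodic function $v$ such that
$$\begin{gathered}\dot v_j=F_j(t,v)\quad(1<j<n),\qquad v_1-\bar x_1\text{ and }v_n-\bar x_n\text{ are constant},\\ v_i(0)=c,\qquad \alpha(y-v)=\beta(y-v).\end{gathered} \tag{5}$$

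Given any continuous $T$-periodic $v$, put $u_1:=\bar x_1$ and $u_n:=\bar x_n$, and let $(u_2,\dots,u_{n-1})$ be the $T$-periodic solution of
$$\dot u_j=D_ju+G_j(t,v(t)),\qquad 1<j<n .$$
The matrix of this linear system is negative definite. So $u$ is unique and depends continuously on $v$, and its size and Lipschitz constant are bounded independently of $v$. For $\theta\in\mathbb R$, set
$$\hat v_j:=u_j-u_i(0)+c+\theta(j-i),\qquad j=1,\dots,n.$$
Since $D_j$ annihilates affine sequences, $\hat v$ solves the same linear equations as $u$.

There is an $R>0$, independent of $v$ and $\theta$, with $|y_j-\hat v_j+\theta(j-i)|\le R$ for all $j$ and $t$. Suppose that $\theta=3R$. The path $(i,T)\to(i-1,T)\to(i-1,0)$ gives $\alpha(y-\hat v)\ge-R$. Looking at the endpoint of a path gives $\beta(y-\hat v)\le-2R$. For $\theta=-3R$ the roles of $\alpha$ and $\beta$ are reversed.

Let $\hat\theta$ be the point of $[-3R,3R]$ nearest to $\theta+\beta(y-\hat v)-\alpha(y-\hat v)$. For $|\theta|\le3R$, the map $(v,\theta)\mapsto(\hat v,\hat\theta)$ is continuous and has precompact range. By Schauder's theorem it has a fixed point. The estimates above exclude $\theta=\pm3R$. Hence $\alpha=\beta$ at the fixed point, and (5) holds.

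*Step 4: the contradiction.* The function $z:=y-v$ is admissible on $[0,T]$. Indeed, its end entries are constant, and (4) applies to the others. Also, $z_i(0)<0<z_i(T)$. Lemma 2(a) gives $\max\{\alpha(z),\beta(z)\}>0$, so both numbers are positive. Thus $z$ satisfies the hypothesis of Lemma 2(c).

This hypothesis depends only on signs and is stable under small uniform perturbations. Since $b\in\omega$, it holds for $x-v$ on infinitely many intervals $[kT,(k+1)T]$.

By (3), the two end entries of $x-v$ eventually have constant signs. Replace each of them by its eventual sign multiplied by $\sup_t|x(t)-v(t)|$. For large $t$ this changes no sign and does not decrease $N_j(\pm(x-v))$. The modified function has constant end entries, so it is admissible. By Lemma 2, $s^-(x(t)-v(t))$ is eventually nonincreasing and drops infinitely often, which is impossible.

Hence $P(b)=b$ for all $b\in\omega$, and therefore $a^{k+1}-a^k\to0$. The limit set of a bounded sequence with this property is a continuum. ∎

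If $f$ is time-invariant, then Lemma 3 gives $x(t+T)-x(t)\to0$ for every $T>0$. So the usual omega limit set consists of equilibria and equals $\omega_T(a)$.

By Lemmas 1 and 3, for each $v\in\omega$ the vectors $a^k-v$ lie in a single class $\mathcal Z(v)$ for all large $k$. The next lemma is the key to both upper bounds. An analogous constancy property is proved in [1] under strong monotonicity. The argument here is different and allows persistent zeros.

**Lemma 4.** *The class $\mathcal Z(v)$ is the same for all $v\in\omega$.*

*Proof.* Since $\omega$ is connected, it suffices to show that $\mathcal Z(\cdot)$ is locally constant. Suppose that $v^l\to v$ in $\omega$ and that $\mathcal Z(v^l)\ne\mathcal Z(v)$ for all $l$. Passing to a subsequence, we may assume that all the vectors $v^l-v$ have the same support $I$.

Put $w:=v^1$, and fix $l$ so large that $|v^l_i-v_i|<|w_i-v_i|$ for all $i\in I$. For $\xi$ near $w$, the vectors $\xi-v^l$ and $\xi-v$ have the same signs. Indeed, on $I$ both have the signs of $w-v$, and off $I$ they coincide. Since $w\in\omega$, this applies to $\xi=a^k$ for infinitely many $k$. Thus $\mathcal Z(v^l)=\mathcal Z(v)$, a contradiction. ∎

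Denote the common class by $\mathcal Z$. We can now prove the upper bounds.

*Proof of Theorem 1(i).* In view of Lemma 3, it remains to prove the inequality when $\omega$ is not a singleton. Pick $\zeta\in\mathcal Z$. Then $\zeta\ne0$, since otherwise $a^k$ would be eventually constant. By (2), $s^-(\zeta)\le m$ or $s^-(S\zeta)\le m$.

Suppose that $s^-(\zeta)\le m$, and let $\epsilon$ be the sign of the first nonzero entry of $\zeta$. Take distinct $v,w\in\omega$, named so that the first nonzero entry of $w-v$ has sign $-\epsilon$. Choose $k$ such that $a^k-v\in\mathcal Z$ and $a^k$ is so close to $w$ that $a^k-v$ agrees in sign with $w-v$ on the support of $w-v$.

The first nonzero entry of $a^k-v$ has sign $\epsilon$, so it precedes this support. It therefore contributes an additional sign change, and
$$s^-(w-v)\le s^-(a^k-v)-1\le m-1 .$$

The set $\{z:s^-(z)\le m-1\}$ is a closed cone. For a nonzero $z$ in this cone, place a root at one half-integer in each gap where $z$ changes sign. This gives a polynomial $\wp$ of degree at most $m-1$ with $\wp(i)z_i>0$ whenever $z_i\neq0$. Thus $\sum_i\wp(i)z_i>0$, and so $Vz\ne0$. By compactness, $|Vz|\ge c_n|z|$ on the cone. This proves the inequality with $W=V$.

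If $s^-(S\zeta)\le m$, multiply all the vectors above by $S$. Since $S$ respects $\sim$ and preserves the norm, the same argument gives the inequality with $W=VS$. ∎

*Proof of Theorem 2(i).* Choose the smallest right endpoint of a hidden interval, discard all the hidden intervals that contain it, and repeat. The intervals that supply the chosen points are pairwise disjoint, and every hidden interval contains a chosen point. So we obtain exactly $d$ points $e_1,\dots,e_d$. Let $\pi_r(\xi):=(\xi_{e_r},\xi_{e_r+1})$.

We first show that $(\pi_1,\dots,\pi_d)$ is injective on $\omega$. Suppose that two distinct points $v,w\in\omega$ have the same image. The function $z(t):=x(t,v)-x(t,w)$ is periodic, so it stays in one class. Call $e\in\{0,\dots,n\}$ *null* if $z_e\equiv z_{e+1}\equiv0$. Since $z_1(0)=z_n(0)=0$ by Lemma 3, the invariants listed in Section II-A show that $0,n,e_1,\dots,e_d$ are null.

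Not every index is null, so there is a maximal interval $[p,q]\subseteq[1,n-1]$ of indices that are not null. Then
$$z_{p-1}\equiv z_p\equiv0,\qquad z_{p+1}\not\equiv0,\qquad z_q\not\equiv0,\qquad z_{q+1}\equiv z_{q+2}\equiv0 .$$
In particular, $p<q$. Rows $p$ and $q+1$ of $\dot z=Az$ reduce to
$$A_{p,p+1}z_{p+1}\equiv0,\qquad A_{q+1,q}z_q\equiv0 .$$
Hence $p\notin\mathcal U$ and $q\notin\mathcal L$. Thus $[p,q]$ is hidden and contains some $e_r$, which is a contradiction. For $d=0$ this shows that $\omega$ is a singleton.

Next we show that $\pi_r(\omega)$ has empty interior. If the vectors in $\mathcal Z$ vanish at both $e_r$ and $e_r+1$, then $\pi_r(a^k)$ is eventually constant, and $\pi_r(\omega)$ is a point. Otherwise no vector in $\mathcal Z$ vanishes at both places. Let
$$\omega_k:=\{v\in\omega:\ a^k-v\in\mathcal Z\}.$$
These sets cover $\omega$. Each is a countable union of compact sets, because $\mathcal Z$ is described by finitely many sign conditions.

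For $v\in\omega_k$, the nondecreasing sequence $H(a^j-v)$ has already reached its final value at $j=k$. By Lemma 1, $a^j-v\in\mathcal Z$ for all $j\ge k$. So $\pi_r(\omega_k)$ misses the set $\{\pi_r(a^j):j\ge k\}$, whose closure contains $\pi_r(\omega)$. Hence $\pi_r(\omega_k)$ has empty interior and is a countable union of nowhere dense compact sets. By Baire's theorem, $\pi_r(\omega)$ has empty interior.

Finally, a planar set with empty interior has topological dimension at most one, and the dimension of a product of nonempty separable metric spaces is at most the sum of the dimensions [6, Chs. III and IV]. ∎

### B. Systems with prescribed limit sets

The constructions use the mechanism of Sontag and Wang [13] described in the Introduction. To obtain arbitrary continua and $C^\infty$ vector fields, we choose the limiting motion first and only then choose the rate of decay.

**Lemma 5.** *Given $\eta>0$ and finitely many $h\in C^\infty((0,\infty))$, there is a function $\phi\ge0$, positive on $(0,2)$ and zero elsewhere, with the following property. The function $\phi$ and all the products $\phi h$, extended by zero, belong to $C^\infty(\mathbb R)$ and have $C^2$ norm at most $\eta$.*

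*Proof.* For $j\ge0$, let $\chi_j$ be a smooth function that is positive on $(2^{-j-1},2^{-j+1})$ and zero elsewhere. Choose $\varepsilon_j>0$ so that $\varepsilon_j\chi_j$ and all the functions $\varepsilon_j\chi_jh$ have $C^{j+2}$ norm at most $2^{-j-1}\eta$. Then take $\phi:=\sum_j\varepsilon_j\chi_j$. ∎

Given such a $\phi$, let $\rho(t)$ solve $\dot\rho=-\phi(\rho)$ with $\rho(0)=1/2$. It is strictly decreasing and tends to zero.

*Proof of Theorems 1(ii) and 2(ii).* Since $d(\emptyset,\emptyset)=m$, it suffices to prove Theorem 2(ii).

The open neighborhoods of $K$ of radius $1/j$ are path connected. Concatenating and smoothing increasingly dense curves in them, we obtain a bounded smooth curve $\gamma:(0,\infty)\to\mathbb R^d$ whose set of limit points at $0$ is $K$. By Lemma 5, we can choose $\phi$ so that the functions $g_r:=-\phi\gamma_r'$ are smooth on $\mathbb R$ and satisfy $|g_r|,|g_r'|\le1/2$. Note that
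$$\tfrac{d}{dt}\gamma_r(\rho(t))=g_r(\rho(t)). \tag{6}$$

Let $[p_1,q_1],\dots,[p_d,q_d]$ be disjoint hidden intervals, listed from left to right. Put $q_0:=0$ and $p_{d+1}:=n$. Split the indices into the nonempty blocks
$$C_r:=\{q_r+1,\dots,p_{r+1}\}\quad(0\le r\le d),\qquad B_r:=\{p_r+1,\dots,q_r\}\quad(1\le r\le d).$$
Let $(\Delta x)_i$ be the sum of $x_j-x_i$ over the neighbors $j=i\pm1$ that lie in the same block as $i$. With $\sigma_r:=(-1)^r$ and Kronecker's $\delta$, consider the system
$$\begin{aligned}
\dot x_i&=(\Delta x)_i-\sigma_r\phi(\sigma_rx_i), && i\in C_r,\\
\dot x_i&=(\Delta x)_i+\delta_{i,p_r+1}\bigl(x_{p_r}+g_r(\sigma_{r-1}x_{p_r})\bigr)+\delta_{i,q_r}x_{q_r+1}, && i\in B_r .
\end{aligned} \tag{7}$$
Its Jacobian is tridiagonal. The entries $J_{p_r,p_r+1}$ and $J_{q_r+1,q_r}$ vanish, and all other super- and sub-diagonal entries are at least $1/2$. So (7) has the required pattern.

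Fix $\tau>0$ with $\rho(-\tau)<1$. Let $O$ be the open set of initial conditions such that
$$\rho(\tau)<\sigma_ra_i<\rho(-\tau)\ \text{ for }i\in C_r,\qquad |a_i|<1\ \text{ for }i\in B_r .$$
On $C_r$, the variables $\sigma_rx_i$ form a cooperative system. It has solutions in which all entries equal a time shift of $\rho$. By comparison, for $a\in O$ and $i\in C_r$,
$$|\sigma_rx_i(t)-\rho(t)|\le\nu(t):=\rho(t-\tau)-\rho(t+\tau),\qquad \int_0^\infty\nu\,dt=\int_{-\tau}^{\tau}\rho\,dt\le2\tau .$$
In particular, these coordinates tend to zero.

Let $\Sigma_r:=\sum_{i\in B_r}x_i$. Then
$$\dot\Sigma_r=x_{p_r}+x_{q_r+1}+g_r(\sigma_{r-1}x_{p_r}).$$
Since $\sigma_{r-1}=-\sigma_r$, we get $|\dot\Sigma_r-g_r(\rho)|\le3\nu$. By (6), $\Sigma_r(t)-\gamma_r(\rho(t))$ converges, and it is bounded uniformly for $a\in O$.

On $B_r$, the operator $\Delta$ is negative definite on vectors with zero sum. The inputs to this block are uniformly bounded and tend to zero. So $x_i-\Sigma_r/|B_r|$ is uniformly bounded and tends to zero for $i\in B_r$.

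Therefore the omega limit set of each $a\in O$ is a translate of $EK$. Here $E$ is the injective linear map defined by $(E\xi)_i:=\xi_r/|B_r|$ for $i\in B_r$, and $(E\xi)_i:=0$ for the other indices.

It remains to provide an invariant box. Let $M$ bound all the coordinates of the solutions starting in $O$. Define $\Omega$ by $0\le\sigma_rx_i\le1$ for $i\in C_r$, and $|x_i|\le M+1$ for $i\in B_r$. Subtract a term $\psi(x_i)$ from each equation with $i\in B_r$. Here $\psi$ is smooth and odd, vanishes on $[-M,M]$, and $\psi(M+1)$ exceeds the maximal absolute value on $\Omega$ of the right-hand sides in (7).

The vector field now points into $\Omega$, or is tangent to it, on every face. Neither the off-diagonal entries of $J$ nor the solutions starting in $O$ have changed. ∎

*Proof of Theorem 3.* Let
$$Y:=([-1,1]\times\{0\})\cup(\{0\}\times[-1,0]),$$
a set shaped like the letter T. It is known that $Y^d$ has no topological embedding in $\mathbb R^{2d-1}$ (see [10, Thm. 1] and the discussion following it). We realize $Y^d$ as a limit set.

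Take a smooth function $\kappa$ that vanishes on $[-1,\infty)$, has $\kappa'>0$ on $(-\infty,-1)$, and tends to $-\infty$ at $-\infty$. Let
$$Q(\xi,y):=\xi^2y+\kappa(y).$$
For $s>0$, the equation $Q(\xi,y)=-s$ has a unique solution $y=\Gamma(\xi,s)<0$. It is smooth in $(\xi,s)$, because $\partial Q/\partial y>0$ at every solution.

We have $\xi^2|\Gamma|\le s$ and $\kappa(\Gamma)\ge-s$. So as $s\to0$, all limit points of $(\xi,\Gamma(\xi,s))$ with $|\xi|\le1$ lie in $Y$. Conversely, $\Gamma(\xi,s)\to0$ for fixed $\xi\ne0$, and $\Gamma(\sqrt{s/|y|},s)=y$ for $-1\le y<0$. Hence every point of $Y$ is arbitrarily close to the curve $\{(\xi,\Gamma(\xi,s)):|\xi|\le1\}$ once $s$ is small enough.

By interpolating along a sequence $s_j\to0$, we can therefore choose smooth functions $\xi_r:(0,\infty)\to[-1,1]$, $r=1,\dots,d$, with the following property. If $b_r(s):=\Gamma(\xi_r(s),s)$, then the curve $(\xi_r(s),b_r(s))_{r=1}^d$ has limit set $Y^d$ as $s\to0$.

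Apply Lemma 5 to the functions $\xi_r'$, $b_r'$, $b_rb_r'$ and $\xi_rb_rb_r'$. For small $\eta$, the functions
$$g_r:=-\phi\xi_r',\qquad \tilde g_r:=\phi\xi_r'+\phi\,(\phi b_r')'-2\phi\xi_rb_rb_r'-(\phi b_rb_r')(\phi b_r')$$
are smooth on $\mathbb R$ and satisfy $|g_r'|,|\tilde g_r'|\le1/2$. Consider the system with $\dot x_{4r+1}=-\phi(x_{4r+1})$ for $0\le r\le d$ and, for $1\le r\le d$,
$$\begin{aligned}
\dot x_{4r-2}&=x_{4r-3}+g_r(x_{4r-3})+Q(x_{4r-2},x_{4r-1}),\\
\dot x_{4r-1}&=x_{4r-2}+x_{4r},\\
\dot x_{4r}&=x_{4r+1}+\tilde g_r(x_{4r+1})+Q(x_{4r},x_{4r-1}).
\end{aligned}$$
It is cooperative and tridiagonal, with pattern
$$\mathcal U=\{i:i\equiv0,3\ (\mathrm{mod}\ 4)\},\qquad \mathcal L=\{i:i\equiv1,2\ (\mathrm{mod}\ 4)\}.$$
The $d$ intervals $[4r-2,4r-1]$ are hidden, and every hidden interval contains one of them. So $d(\mathcal U,\mathcal L)=d$.

Using $Q(\xi_r(s),b_r(s))=-s$, direct substitution shows that
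$$x_{4r+1}=\rho,\qquad x_{4r-2}=\xi_r(\rho),\qquad x_{4r-1}=b_r(\rho),\qquad x_{4r}=-\xi_r(\rho)-(\phi b_r')(\rho)$$
is a bounded solution. Since $(\phi b_r')(\rho(t))\to0$, its limit set is the image of $Y^d$ under an injective linear map. Finally, restrict the coordinates $x_{4r+1}$ to $[0,1]$, and add damping terms $-\psi(x_i)$ to the other equations as in the previous proof. This gives an invariant box that contains the solution. ∎

### C. Applications to stability analysis

Theorem 2 gives the weakest pattern conditions under which the conclusions of Smillie and Smith hold.

**Corollary 1.** *For a pattern $(\mathcal U,\mathcal L)$ the following are equivalent.*

*(a) In every system that satisfies Assumption 1 and has this pattern, each solution in $\Omega$ converges to a $T$-periodic solution.*

*(b) In every time-invariant $C^\infty$ system of this kind, each solution in $\Omega$ converges to an equilibrium.*

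*(c) There is an $e\in\{1,\dots,n-1\}$ such that $\{1,\dots,e-1\}\subseteq\mathcal U$ and $\{e+1,\dots,n-1\}\subseteq\mathcal L$.*

*Proof.* Condition (c) says that $p\ge q$ whenever $p\notin\mathcal U$ and $q\notin\mathcal L$, that is, $d(\mathcal U,\mathcal L)=0$. In this case Theorem 2(i) gives (a) and (b). Otherwise Theorem 2(ii), with $K$ a segment, shows that both fail. ∎

**Remark 2.** Condition (c) involves $n-2$ positive entries, and no smaller set suffices. The explicit condition in [16] corresponds to $\mathcal U=\{1,\dots,n-1\}$ and $\mathcal L=\emptyset$. The requirement $J_{n-1,n}>0$ can be dropped from it. Dropping any other single requirement allows an open set of solutions that do not converge.

## IV. Conclusions

Without an observability-type condition, a solution of a cooperative tridiagonal system still approaches a connected set of periodic solutions. Under Assumption 1, this set can be a copy of any continuum in $\mathbb R^{\lfloor (n-1)/2\rfloor}$, and of nothing else. Requiring some couplings to be positive reduces its maximal topological dimension to the number $d(\mathcal U,\mathcal L)$, which is read off directly from the pattern.

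For a general pattern we have not classified the limit sets up to homeomorphism. The least $k$ such that all of them embed in $\mathbb R^k$ lies between $d$ and $\min\{2d,\lfloor (n-1)/2\rfloor\}$. Theorems 1 and 3 show that both $k=d$ and $k=2d$ occur, and it would be interesting to compute $k$ for every pattern. Our examples use functions that are flat at zero, so the sharpness statements concern $C^\infty$ vector fields and make no claim about analytic ones.
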